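# The Price of Anarchy of a Capacitated Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In traffic networks with hard arc capacities, the best user equilibrium is known to be as efficient as in the uncapacitated model, while the worst one can be arbitrarily bad. We determine how bad the worst equilibrium is in each individual network. Users are nonatomic and may keep the saturated arcs they already occupy when they change routes. The worst case is taken over demands, capacities, and nondecreasing latency functions from a class that contains the constants. Every directed network that offers a route choice, with any number of origin-destination pairs, has a combinatorial index $\kappa\in\{1,2,\dots,\infty\}$ that determines its exact price of anarchy for every such class. For affine latencies and finite $\kappa$, the value is $4\kappa^2/(4\kappa-1)$.

We also study acyclic single-commodity networks in which only prescribed arcs may have capacities. Conditions on pairs of these arcs decide whether all equilibria minimize the Beckmann potential, and whether the price of anarchy is finite for polynomial latencies of bounded degree with nonnegative coefficients.

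*Key words:* selfish routing; price of anarchy; arc capacities; network topology; Braess network

## 1. Introduction.

Drivers in a congested network are usually assumed to settle on routes that none of them can improve alone (Wardrop 1952). The price of anarchy compares the total travel time of the worst such equilibrium with the least possible one. Without capacities it is at most $4/3$ for affine latencies (Roughgarden and Tardos 2002). For a class $\mathcal L$ of latency functions that contains the constants, the tight bound $\alpha(\mathcal L)$ already arises on two parallel arcs (Roughgarden 2003). All networks that offer a route choice therefore have the same price of anarchy.

Correa, Schulz, and Stier-Moses (2004) added hard arc capacities to this model. They proved that the bound $\alpha(\mathcal L)$ survives for the minimizers of the potential of Beckmann et al. (1956), which they call BMW equilibria. They also showed that other equilibria can exist, and that in one small network these can be arbitrarily inefficient. Drivers who have reached such an equilibrium have no reason to leave it, and the guarantee for BMW equilibria does not apply to them. This raises a question: *how bad can the worst equilibrium be in a given network?*

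In this paper, we answer the question for every directed network $G$ that offers a route choice and every class $\mathcal L$ of continuous nondecreasing functions that contains the constants. We define a combinatorial index $\kappa=\kappa(G)$, which is a positive integer or $\infty$. The worst ratio over all demands, capacities, and latencies from $\mathcal L$ is infinite if $\kappa=\infty$, and otherwise equals

$$\alpha_\kappa(\mathcal L):=\sup\left\{\frac{z\,\ell(z)}{y\,\ell(y)+(z-y)\,\ell(z)/\kappa}\;:\;\ell\in\mathcal L,\ 0\le y\le z,\ z\ell(z)>0\right\}.\tag{1.1}$$

For $\kappa=1$ this is $\alpha(\mathcal L)$, and the networks of index one are exactly those in which every equilibrium is always a BMW equilibrium. The Braess network is among them, whereas series-parallel networks can have any finite index. For example, a sequence of $m$ pairs of parallel arcs has index $1$, and a single additional arc from origin to destination raises the index to $m$.

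Often only a few arcs, such as bridges or metered ramps, have hard capacities. For acyclic single-commodity networks, we determine which sets $S$ of such arcs leave only BMW equilibria. We also determine which sets keep the price of anarchy finite for polynomials of degree at most $n$ with nonnegative coefficients. In the finite case it is at most $|S|^{n+1}$, provided that $|S|\ge2$.

We know of no earlier result on the efficiency of the worst equilibrium in this model beyond the examples of Correa et al. (2004). The closest work concerns other games. Feldman and Ron (2015) showed that series-parallel topology governs the boundedness of the price of anarchy in symmetric capacitated cost-sharing games, and Feldman and Geri (2016) studied coalitions in those games. For symmetric atomic congestion games without capacities, Fotakis (2010) obtained the bound $\alpha(\mathcal L)$ on extension-parallel networks. Hao and Michini (2024) obtained the bound $2$ for affine latencies on series-parallel networks. Milchtaich (2006) and Chen et al. (2016) characterized the networks that are immune to the Braess paradox.

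Section 2 fixes the model and gives two constructions of bad equilibria. The main theorem is proved in §3 and evaluated in §4. Prescribed sets of capacitated arcs are treated in §5, and discontinuous latencies and atomic players in §6. Open questions are collected in §7.

## 2. The model.

A *network* $G$ consists of a directed multigraph $D=(N,A)$ and a set $K$ of origin-destination (OD) pairs. Let $\mathcal P_k$ be the set of simple directed paths of $k\in K$, and let $D_k$ be their union. We assume that $|\mathcal P_k|\ge 2$ for some $k$.

An *instance* on $G$ specifies demands $d_k\ge0$, capacities $c_a\in[0,\infty]$, and nondecreasing latency functions $\ell_a\colon\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. Latencies are continuous except in §6. A flow $f=(f_P)$ meets the demands and has arc flows $f_a=\sum_{P\ni a}f_P$. It is *feasible* if $f_a\le c_a$ for all $a$, and $a$ is *saturated* if $f_a=c_a$. We write

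$$\ell_P(f)=\sum_{a\in P}\ell_a(f_a),\qquad C^f(x)=\sum_{a\in A}\ell_a(f_a)x_a,\qquad C(f)=C^f(f).$$

**Definition 2.1.** For $P,Q\in\mathcal P_k$, the path $Q$ is *available* to $P$ if no arc of $Q\setminus P$ is saturated. A feasible flow $f$ is an *equilibrium* if $\ell_P(f)\le\ell_Q(f)$ whenever $f_P>0$ and $Q$ is available to $P$.

This is condition (3.1) of Correa et al. (2004), and it goes back to Bernstein and Smith (1994). Correa et al. also use a broader notion, which we settle at the end of §4. They show that BMW equilibria satisfy Definition 2.1, and that a feasible flow $f$ is a BMW equilibrium if and only if

$$C^f(f)\le C^f(x)\quad\text{for all feasible flows }x.\tag{2.1}$$

Let $\operatorname{PoA}(G,\mathcal L)$ be the supremum of $C(f)/C(x)$ over all instances on $G$ with latencies in $\mathcal L$, all equilibria $f$, and all feasible flows $x$. Here $0/0=1$, and $r/0=\infty$ for $r>0$. Giving an arc capacity zero amounts to deleting it.

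A *trap* is an instance with constant latencies that has an equilibrium of positive cost and a feasible flow of cost zero.

**Lemma 2.2.** *Let $f$ and $x$ be flows for the same demands. Let $e$ be an arc with $x_e=0$ that lies on exactly one flow-carrying path $P$ of $f$, say $P\in\mathcal P_k$. If every path of $\mathcal P_k$ within $P\cup\{a:x_a>f_a\}$ contains $e$, then $G$ has a trap.*

*Proof.* Set $c_a=\max\{f_a,x_a\}$. Give latency $1$ to $e$ and latency $0$ to all other arcs. Every path available to $P$ contains $e$, and all other flow-carrying paths have latency zero. Thus $f$ is an equilibrium, and $C(f)>0=C(x)$. □

We need some terminology on graphs. Paths are directed unless stated otherwise, whereas a *cycle* is a cycle of the underlying undirected graph. A *two-terminal dag* is an acyclic digraph with terminals $s,t$ in which every node and arc lies on an $s$–$t$ path. The nodes common to all $s$–$t$ paths divide it into *blocks*, which are arranged in series.

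A block is *proper* if it has more than one arc. A proper block is 2-connected, so any two of its arcs lie on a common cycle. An arc lies on a cycle if and only if some $s$–$t$ path avoids it.

*Series-parallel* graphs are built from single arcs by series and parallel composition. The *Braess network* has the arcs $(s,u),(s,v),(u,v),(u,t),(v,t)$. A two-terminal dag that is not series-parallel contains a subdivision of the Braess network (Duffin 1965, Valdes et al. 1982).

Arcs $a,b$ of a two-terminal dag form a *Braess pair* if

- there is a path from $\operatorname{head}(a)$ to $\operatorname{tail}(b)$, and
- there are node-disjoint paths from $s$ to $\operatorname{tail}(b)$ and from $\operatorname{head}(a)$ to $t$.

The arcs $(s,u)$ and $(v,t)$ above are the basic example, and every subdivision of the Braess network supplies such a pair. These pairs are the two-element sets that Meir and Parkes (2018) and Deligkas and Meir (2018) call both serial and parallel. We say that the pair is *bypassed* if some $s$–$t$ path avoids both arcs. The next lemma generalizes the unbounded example of Correa et al. (2004, Figure 2).

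**Lemma 2.3.** *A two-terminal dag with a bypassed Braess pair $a,b$ has a trap in which only $a$ and $b$ have finite capacity.*

*Proof.* Let $X$ and $Y$ be disjoint paths from $s$ to $\operatorname{tail}(b)$ and from $\operatorname{head}(a)$ to $t$. Choose a path $X'$ from $s$ to $\operatorname{tail}(a)$ and a path $Y'$ from $\operatorname{head}(b)$ to $t$. By acyclicity, $X\cup X'$ and $Y\cup Y'$ are node-disjoint. A path from $\operatorname{head}(a)$ to $\operatorname{tail}(b)$ contains a subpath $M$ from $Y$ to $X$ that has no inner node on any of these four paths.

Give latency $0$ to $a$, $b$, and the arcs of $X,X',Y,Y',M$, and latency $1$ to all other arcs. The only arcs of latency zero that leave the node set of $X\cup X'$ are $a$ and $b$. Let $c_a=c_b=1$, and let the demand be $2$.

One unit on each of $X'aY$ and $XbY'$ is a feasible flow of cost zero. There is also a path of latency zero through $a$, $M$, and $b$. Route one unit on it, and one unit on a shortest path among those that avoid $a$ and $b$. This is an equilibrium of positive cost. □

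## 3. Networks with arbitrary capacities.

A *lens* $(F,B)$ from $u$ to $v$ is a cycle that consists of two $u$–$v$ paths $F$ and $B$. Lenses $Z_1,\dots,Z_m$ form a *chain of length $m$* if, for each $i<m$, a possibly trivial path leads from the end of $Z_i$ to the start of $Z_{i+1}$.

**Definition 3.1.** A network $G$ is *tame* if

- (T1) every $D_k$ is acyclic;
- (T2) no $D_k$ has a bypassed Braess pair; and
- (T3) for all $j,k\in K$, a proper block of $D_j$ and a proper block of $D_k$ are either equal or arc-disjoint.

The *index* $\kappa(G)$ of a tame network is the greatest length of a chain of lenses within a single block of some $D_k$. If $G$ is not tame, $\kappa(G):=\infty$.

A condition on coinciding blocks similar to (T3) appears in Chen et al. (2016). With $\alpha_\infty(\mathcal L):=\infty$, our main result reads as follows.

**Theorem 3.2.** *Let $G$ be a network in which some OD pair has at least two paths. Let $\mathcal L$ be a family of continuous nondecreasing latency functions that contains all nonnegative constants. Then*
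$$\operatorname{PoA}(G,\mathcal L)=\alpha_{\kappa(G)}(\mathcal L).$$

The proof occupies the rest of this section.

### 3.1. The structure of the blocks.

A *comb* consists of two node-disjoint paths $T$ and $U$, called *rails*, and series-parallel graphs $R_1,\dots,R_m$ with $m\ge2$, called *rungs*. Rung $R_i$ has its source $u_i$ on $T$ and its sink $v_i$ on $U$. It is otherwise disjoint from the rails and the other rungs. In the order of the rails,
$$u_1\le\dots\le u_m\qquad\text{and}\qquad v_1\le\dots\le v_m.$$
The rail $T$ runs from $s$ to $u_m$, and $U$ runs from $v_1$ to $t$. Either rail may be a single node. Every $s$–$t$ path of a comb traverses exactly one rung.

**Lemma 3.3.** *If a two-terminal dag has no bypassed Braess pair, then each of its proper blocks is a comb.*

*Proof.* Let $H$ be a proper block, and write $s,t$ for its terminals. It has no bypassed Braess pair either. If $H$ is series-parallel, it is a parallel composition and hence a comb with trivial rails. Assume that it is not series-parallel.

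Call a comb *strict* if $m\ge3$ and
$$u_1<u_2,\qquad v_1=v_2,\qquad u_{m-1}=u_m,\qquad v_{m-1}<v_m.$$
This notion is invariant under reversing all arcs. A subdivision of the Braess network, extended by paths from $s$ and to $t$, is a strict comb. Among the strict combs in $H$ with terminals $s,t$, choose $H'$ with the greatest total rail length and, subject to this, with the most arcs. Let $W_i$ be an $s$–$t$ path of $H'$ through $R_i$. Parts of $W_1$ and $W_m$ provide the disjoint paths for the following observation.

> (∗) If $a$ is an arc of $T[u_1,u_m]$, $b$ is an arc of $U[v_1,v_m]$, and $H$ has a path from $\operatorname{head}(a)$ to $\operatorname{tail}(b)$, then $a,b$ is a Braess pair.

Suppose that $H'\ne H$. Then there is a path $E$ from a node $p$ of $H'$ to a node $q$ of $H'$ with no arc and no inner node in $H'$.

We may choose $E$ so that $q\notin T[s,u_1]$ and $p\notin U[v_m,t]$. This is automatic if $s=u_1$ and $t=v_m$. If $s\ne u_1$, some $s$–$t$ path avoids $u_1$ because $H$ is a block. We take its segment from its last node on $T[s,u_1]$ to its next node in $H'$. The case $t\neq v_m$ is symmetric.

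We now obtain a contradiction for every position of $p$ and $q$.

*Case 1: $q\in T$ or $p\in U$.* By symmetry, let $q\in T$. Let $a$ be the arc of $T$ entering $q$, and let $b$ be the arc of $U$ entering $v_m$. They are connected through $R_{m-1}$, so they form a Braess pair by (∗). By acyclicity, a path from $s$ to $p$ contains neither of them. Continue this path along $E$ and then along $W_m$. The result bypasses the pair.

From now on, $p\notin U$ and $q\notin T$.

*Case 2: $p$ and $q$ are nodes of the same rung $R_i$.* If $R_i\cup E$ is series-parallel, then $H'$ was not maximal. Otherwise $R_i\cup E$ contains a subdivision of the Braess network. The resulting Braess pair is bypassed by any $W_j$ with $j\ne i$.

*Case 3: $p\in T$, $q\in U$, and Case 2 does not apply.*

- Suppose that $p<u_i$ and $q>v_i$ for some $i$. By strictness, we may take $1<i<m$. By (∗), the arc of $T$ entering $u_i$ and the arc of $U$ leaving $v_i$ form a Braess pair. It is bypassed by $T[s,p]\,E\,U[q,t]$.
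- Suppose that $p>u_i$ and $q<v_i$ for some $i$. By (∗), the arc of $T$ entering $p$ and the arc of $U$ leaving $q$ form a Braess pair. It is bypassed by $W_i$.
- Otherwise $E$ can be inserted into the sequence of rungs. The new comb is strict because $(p,q)$ differs from $(u_1,v_1)$ and $(u_m,v_m)$. It has the same rails as $H'$ and more arcs.

*Case 4: one end of $E$ is an inner node of a rung $R_i$, and the other end is not in $R_i$.* By symmetry, let $p$ be the inner node. Let $a$ be an arc of $R_i$ entering $p$, and let $Y$ be a $p$–$t$ path in $H'$.

- If $q$ is an inner node of $R_j$, let $b$ be an arc of $R_j$ leaving $q$. An $s$–$q$ path in $H'$ is disjoint from $Y$, so $a,b$ is a Braess pair. A path through a third rung bypasses it.
- If $q\in U$ and $q<v_i$, let $b$ be the arc of $U$ leaving $q$. The paths $W_1[s,q]$ and $Y$ show that $a,b$ is a Braess pair. It is bypassed by $W_m$ if $i\ne m$, and by $W_{m-1}$ if $i=m$ and $q<v_{m-1}$.
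- If $q\in U$, $q>v_i$, and $i\ne m$, let $b$ be the arc of $U$ leaving $v_i$. Choose $j\in\{1,2\}\setminus\{i\}$. The paths $W_j[s,v_i]$ and $E\,U[q,t]$ show that $a,b$ is a Braess pair. It is bypassed by $W_m$.
- In the remaining situation, $i=m$, $q\in U$, $q\ge v_{m-1}$, and $q\ne v_m$. Extend $T$ within $R_m$ up to $p$. Replace $R_m$ by two rungs, namely $E$ and a $p$–$v_m$ path of $R_m$. This gives a strict comb with longer rails.

Hence $H'=H$. □

The next lemma shows how chains of lenses enter the analysis.

**Lemma 3.4.** *Let $H$ be a comb in which every chain of lenses has length at most $\kappa$.*

(a) *Every cycle of $H$ is a lens. It either lies in one rung, or starts on $T$ and ends on $U$.*

(b) *Let $(F,B)$ be a lens from $u$ to $v$. Every family of $s$–$t$ paths that covers the arcs of $B$ contains at most $\kappa$ paths that cover the arcs of $B$ and all pass through $u$ and $v$.*

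*Proof.* For a series-parallel graph $R$, let $\lambda(R)\ge0$ be the greatest length of a chain of lenses in $R$. Call a source–sink path of $R$ a *traversal*. We use two facts, both proved by induction on the construction of $R$.

(i) Every undirected simple path between the terminals of $R$ is a traversal.

(ii) If a family of traversals covers a traversal, then at most $\max\{1,\lambda(R)\}$ of its members do.

Fact (i) is immediate. For (ii) and a parallel composition, only the part that contains the given traversal matters. For a series composition of $R'$ and $R''$, we have $\lambda(R)\ge\lambda(R')+\lambda(R'')$. A part without lenses is a single path and is covered by every traversal, so the bound follows.

Consider a cycle within a rung. The smallest component of the series-parallel construction that contains it is a parallel composition of some $R'$ and $R''$. By (i), the cycle is a lens made of one traversal of each. Say that $B$ lies in $R'$. Every $s$–$t$ path with an arc in $R'$ traverses $R'$ from $u$ to $v$, so (b) follows from (ii).

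Any other cycle meets each rung in a traversal or in no arc, and it traverses at least two rungs. Let $i<j$ be the two smallest indices of these rungs. A cycle crosses the boundary of any node set an even number of times. Applied to initial segments of the rails, this shows that the cycle contains $T[u_i,u_j]$ and $U[v_i,v_j]$.

The cycle is therefore a lens from $u_i$ to $v_j$. One side is a traversal of $R_i$ followed by $U[v_i,v_j]$, and the other is $T[u_i,u_j]$ followed by a traversal of $R_j$. Every $s$–$t$ path through $R_i$ contains $u_i$ and $U[v_i,v_j]$. Every $s$–$t$ path through $R_j$ contains $T[u_i,u_j]$ and $v_j$. Thus (b) follows from (ii), applied to the rung traversed by $B$. □

### 3.2. Unbounded inefficiency outside the tame class.

**Lemma 3.5.** *A network that is not tame has a trap.*

*Proof.* Assume that $G$ has no trap. We verify (T1)–(T3).

Suppose that $D_k$ has a directed cycle. Take a minimal subfamily of $\mathcal P_k$ that covers its arcs, and let $f$ route one unit on each member. By minimality, some arc $e$ of the cycle lies on only one member. Remove one unit of flow along the cycle, decompose the remainder into paths and directed cycles, and discard the cycles. This yields a flow $x$ with $x_a\le f_a$ for all $a$ and $x_e=0$, so Lemma 2.2 gives a trap. Hence (T1) holds, and (T2) follows from Lemma 2.3. By Lemmas 3.3 and 3.4, every cycle of every $D_k$ is a lens.

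Suppose that (T3) fails for the OD pairs $1$ and $2$. Call a cycle of $D_2$ *foreign* if it shares an arc with a cycle of $D_1$ but is not contained in $D_1$. After renaming the pairs if necessary, a proper block of $D_2$ has one arc inside and one arc outside some proper block of $D_1$. A cycle of $D_2$ through these two arcs is foreign.

Delete arcs from $D$, recomputing $D_1$ and $D_2$, as long as some foreign cycle remains. We work in the resulting minimal network. The graphs $D_1$ and $D_2$ are still acyclic, and their cycles are still lenses.

*Claim.* Let $Z$ be a foreign cycle, and let $P_2,Q_2\in\mathcal P_2$ coincide except for using opposite sides of $Z$. If $(F,B)$ is a lens of $D_1$ and $F$ shares an arc with $Z$, then $B\subseteq P_2\cup Q_2$.

To prove the claim, let $a\in F\cap Z$, say with $a\in P_2$. Suppose that there is an arc $e\in B\setminus(P_2\cup Q_2)$. Choose $P_1,Q_1\in\mathcal P_1$ that coincide except that $P_1$ uses $B$ and $Q_1$ uses $F$. Let $f$ route one unit on each of $P_1,P_2$, and let $x$ do the same on $Q_1,Q_2$.

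Then $x_e=0$, and $P_1$ is the only flow-carrying path of $f$ through $e$. By Lemma 2.2, some $Q\in\mathcal P_1$ within $P_1\cup\{b:x_b>f_b\}$ avoids $e$. It also avoids $a$, since $a\notin P_1$ and $f_a=x_a=1$. The paths $Q,Q_1,P_2,Q_2$ all survive the deletion of $e$. As $Q_1$ uses $a$ and $Q$ does not, $a$ still lies on a cycle of $D_1$ after this deletion, and $Z$ is still foreign. This contradicts minimality and proves the claim.

Now fix $Z,P_2,Q_2$, a lens $(F,B)$ of $D_1$ from $u$ to $v$, and an arc $a\in F\cap Z\cap P_2$. By the claim, $B\subseteq P_2\cup Q_2$. If $B$ shared an arc with $Z$, the claim would also give $F\subseteq P_2\cup Q_2$. The only cycle in $P_2\cup Q_2$ is $Z$, so we would have $Z=F\cup B\subseteq D_1$, which is false. Thus $B$ lies in the common initial part or in the common final part of $P_2$ and $Q_2$. By reversing all arcs if necessary, we may assume the former.

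The path $F[u,\operatorname{tail}(a)]$ avoids $v$. It starts on $P_2$ before $v$ and ends on $P_2$ after $v$. It therefore has a subpath, with no inner node on $P_2$, from a node $w$ before $v$ to a node $w'$ after $v$. Together with $P_2[w,w']$, this subpath forms a cycle $Z'$ of $D_2$ that contains the last arc of $B$.

Consider the closed directed walk $P_2[v,w']\,F[w',v]$. Because $D_1$ is acyclic and contains $F$, it does not contain $P_2[v,w']$. So $Z'$ is foreign. The claim, applied to $Z'$ with $F$ and $B$ interchanged, gives $F\subseteq D_2$. The closed walk then lies in $D_2$, which is impossible. □

### 3.3. The efficiency of equilibria in tame networks.

The following inequality takes the place of (2.1) for arbitrary equilibria. It says that the latency saved by a rerouting is at most $\kappa$ times the latency added, both measured at the equilibrium.

**Lemma 3.6.** *Let $G$ be tame with index $\kappa$. Every equilibrium $f$ and every feasible flow $x$ satisfy*
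$$\sum_{a:\,x_a<f_a}\ell_a(f_a)(f_a-x_a)\;\le\;\kappa\sum_{a:\,x_a>f_a}\ell_a(f_a)(x_a-f_a).\tag{3.1}$$

*Proof.* The contribution of an OD pair $k$ to the arc vector $x-f$ is a circulation on each proper block of $D_k$ and vanishes elsewhere. By (T3), distinct proper blocks are arc-disjoint. Hence the restriction of $x-f$ to a proper block $H$ is a circulation, and it stems entirely from OD pairs that have $H$ as a block.

Decompose these circulations into cycles that agree with them in sign. By Lemmas 3.3 and 3.4,
$$x-f=\sum_i\delta_i\,(\chi^{F_i}-\chi^{B_i}),\qquad\delta_i>0.$$
Here $\chi$ denotes incidence vectors, $(F_i,B_i)$ is a lens in a proper block, $x_a>f_a$ on $F_i$, and $x_a<f_a$ on $B_i$. It suffices to show for each such lens $(F,B)$ that
$$\sum_{a\in B}\ell_a(f_a)\le\kappa\sum_{a\in F}\ell_a(f_a).\tag{3.2}$$

Let the lens lead from $u$ to $v$ in the block $H$. Each arc of $B$ lies on a flow-carrying path of $f$ whose OD pair has $H$ as a block. By Lemma 3.4(b), at most $\kappa$ of these paths, all passing through $u$ and $v$, cover $B$.

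Let $P\in\mathcal P_k$ be one of them, and replace $P[u,v]$ by $F$. Since $D_k$ is acyclic, the result is a path $Q\in\mathcal P_k$ with no arc in $B$. It is available to $P$, because $f_a<x_a\le c_a$ on $F$. Therefore
$$\sum_{a\in B\cap P}\ell_a(f_a)\le\sum_{a\in P\setminus Q}\ell_a(f_a)\le\sum_{a\in Q\setminus P}\ell_a(f_a)\le\sum_{a\in F}\ell_a(f_a).\tag{3.3}$$
Summing over the chosen paths gives (3.2). □

*Proof of the upper bound in Theorem 3.2.* We may assume that $G$ is tame and that $\alpha:=\alpha_\kappa(\mathcal L)$ is finite. If $x_a\le f_a$, then (1.1) gives
$$x_a\ell_a(x_a)\ \ge\ \frac1\alpha f_a\ell_a(f_a)-\frac1\kappa\,\ell_a(f_a)(f_a-x_a).$$
If $x_a>f_a$, then monotonicity and $\alpha\ge1$ give
$$x_a\ell_a(x_a)\ \ge\ \frac1\alpha f_a\ell_a(f_a)+\ell_a(f_a)(x_a-f_a).\tag{3.4}$$
Summing over all arcs and applying (3.1) yields $C(x)\ge C(f)/\alpha$. □

### 3.4. Tight instances on every network.

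The construction below spreads a sequence of expensive arcs over different users, so that each user pays for only one of them. This device has been used for fair and approximate equilibria (Basu et al. 2017, Cheng and Jiang 2026). Capacities turn the resulting flow into an exact equilibrium.

*Proof of the lower bound in Theorem 3.2.* If $G$ is not tame, apply Lemma 3.5. Otherwise fix $\ell\in\mathcal L$ and $0\le y\le z$ with $z\ell(z)>0$. Take a chain $Z_1,\dots,Z_\kappa$ in a block of some $D_k$. Set $d_k=\kappa z$, and set all other demands to zero.

If $\kappa=1$, keep only two paths that differ in $Z_1$. Put latency $\ell$ on an arc of one side, the constant $\ell(z)$ on an arc of the other side, and zero elsewhere. Routing everything along the first side is an equilibrium. Comparing it with the split $(y,z-y)$ gives the ratio in (1.1).

Now let $\kappa\ge2$. For $i<\kappa$, the end of $Z_i$ has two entering arcs in the comb, so it is not on $T$. The start of $Z_{i+1}$ has two leaving arcs, so it is not on $U$. Since a path leads from the first node to the second, both are inner nodes of the same rung. By Lemma 3.4(a), the entire chain lies in one rung.

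Keep the chain, paths that connect its lenses to each other and to the terminals, and one path $W\in\mathcal P_k$ through another rung. Delete all other arcs. Let $e$ be an arc of $W$ in that other rung, and choose arcs $a_i,b_i$ on opposite sides of $Z_i$. Give latency $\ell$ to each $a_i$, constant latency $\ell(z)$ to $e$, and latency zero to the other arcs. Each $b_i$ has capacity $(\kappa-1)z$, and the other retained arcs are uncapacitated.

Let $P_i$ be the path through $a_i$ and through $b_j$ for all $j\ne i$. Route $z$ units on each $P_i$. All arcs $b_i$ are then saturated, so every path available to $P_i$ contains $a_i$ or $e$. This flow is thus an equilibrium, and its cost is $\kappa z\ell(z)$.

Another feasible flow sends $z-y$ units along $W$, $y$ units through each $a_i$, and $(\kappa-1)z$ units through each $b_i$. Its cost is $\kappa y\ell(y)+(z-y)\ell(z)$. The ratio of the two costs is the one in (1.1). □

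The upper bound used (T2) only through the comb structure. In view of Lemma 2.3, the converse of Lemma 3.3 therefore holds as well. In particular, single-commodity series-parallel networks are tame, and the Braess network has index $1$. Doubling $(s,v)$, $(u,v)$, or $(u,t)$ preserves this index. Doubling $(s,u)$ or $(v,t)$ makes it infinite.

## 4. Computing $\kappa(G)$ and $\alpha_\kappa(\mathcal L)$.

For acyclic $D$, the index can be computed in polynomial time. Testing for a Braess pair is a problem of two disjoint paths in an acyclic graph (Fortune et al. 1980). The existence of a lens between two given nodes is a maximum flow problem, and a longest chain is then found by dynamic programming.

Formula (1.1) gives $\kappa\le\alpha_\kappa(\mathcal L)\le\kappa\,\alpha(\mathcal L)$, with equality on the left for constant latencies. The index is thus the price of anarchy for constant latencies. If it is finite, it is at most $|N|-1$, and a doubled path with one additional $s$–$t$ arc attains this value.

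**Corollary 4.1.** *Let $G$ be tame with index $\kappa$. For polynomials of degree at most $n$ with nonnegative coefficients, where $n\ge1$, its price of anarchy is*
$$\frac{\kappa}{1-n\,(n+1)^{-1-1/n}\,\kappa^{-1/n}}.$$
*For affine latencies it is $4\kappa^2/(4\kappa-1)$.*

*Proof.* Put $r=y/z$. Since $\ell(rz)\ge r^n\ell(z)$, the reciprocal of the ratio in (1.1) is at least $r^{n+1}+(1-r)/\kappa$, with equality for $\ell(x)=x^n$. The minimum is attained at $r=(\kappa(n+1))^{-1/n}$. □

The affine price of anarchy of a network with a route choice is therefore always one of $4/3,\ 16/7,\ 36/11,\dots,\infty$.

**Corollary 4.2.** *All equilibria of all instances on $G$ are BMW equilibria if and only if $\kappa(G)=1$.*

*Proof.* For $\kappa=1$, inequality (3.1) is (2.1). For $\kappa>1$, some instance with constant latencies has a suboptimal equilibrium. With constant latencies, BMW equilibria are optimal by (2.1). □

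Correa et al. (2004, Theorem 3.5), following Roughgarden and Tardos (2002), bound the cost of a BMW equilibrium by the optimal cost for doubled demands and capacities. The index gives the exact factor for arbitrary equilibria.

**Corollary 4.3.** *Let $G$ be tame with index $\kappa$, and let $f$ be an equilibrium. If $x'$ is feasible after all demands and capacities are multiplied by $\kappa+1$, then $C(f)\le C(x')$. For every factor in $[1,\kappa+1)$, this statement fails for some instance on $G$.*

*Proof.* Let $x=x'/(\kappa+1)$. We claim that every arc satisfies
$$x'_a\ell_a(x'_a)\ge\ell_a(f_a)\Big[f_a+\frac{\kappa+1}{\kappa}\big(\kappa(x_a-f_a)^+-(f_a-x_a)^+\big)\Big].$$
The bracket equals $x'_a-\kappa f_a$ if $x_a\ge f_a$, and $(x'_a-f_a)/\kappa$ otherwise. It is thus at most $x'_a$, and it is positive only if $x'_a>f_a$. This proves the claim. Summing and applying (3.1) gives $C(x')\ge C(f)$.

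For a factor $r\in[1,\kappa+1)$, use the instance of §3.4 with $z=1$ and $y=(1-\varepsilon)/r$. Let $\ell$ vanish on $[0,1-\varepsilon]$ and satisfy $\ell(1)=1$. The equilibrium costs $\kappa$. The comparison flow, multiplied by $r$, costs $r-1+\varepsilon$, which is less than $\kappa$ for small $\varepsilon$. □

We finally turn to the broader notion of Correa et al. (2004, Definition 3.1), under which users may only switch to paths without any saturated arc.

**Corollary 4.4.** *Let $G$ and $\mathcal L$ be as in Theorem 3.2. Under the broader notion, the price of anarchy is $\alpha(\mathcal L)$ if $G$ is tame and the paths of each OD pair are pairwise arc-disjoint. Otherwise it is infinite.*

*Proof.* Suppose that distinct paths $P,Q\in\mathcal P_k$ share an arc. Keep only their arcs, with unit capacities, and route a unit demand on $P$. Every path then contains a saturated arc, so this flow is an equilibrium in the broader sense for any latencies. Latency $1$ on one arc of $P\setminus Q$ and zero elsewhere gives an infinite ratio.

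If no such paths exist, the two notions coincide and there is no chain of two lenses. The result then follows from Theorem 3.2. □

## 5. Networks with prescribed bottlenecks.

Theorem 3.2 allows a capacity on every arc. In this section, $D$ is a two-terminal dag with the single OD pair $(s,t)$, and only the arcs of a given nonempty set $S$ may have finite capacity. There is no further restriction on $D$. We first show that Lemma 2.3 describes the only source of traps.

**Theorem 5.1.** *If two arcs of $S$ form a bypassed Braess pair, there is a trap with finite capacities only on $S$. Otherwise, every equilibrium $f$ and every feasible flow $x$ satisfy*
$$C(f)\le|S|\;C^f(x).$$

*Proof.* The first statement is Lemma 2.3. For the second, let $S_0\subseteq S$ be the set of arcs saturated by $f$. Each flow-carrying path $P$ of $f$ is shortest, for the lengths $\ell_a(f_a)$, among the paths that avoid $S_0\setminus P$.

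Consider the cone of pairs $(g,h)$ of nonnegative path vectors such that $g$ is supported on the flow-carrying paths of $f$ and
$$\sum_Pg_P=\sum_Ph_P,\qquad h_a\le g_a\quad\text{for all }a\in S_0.$$
It contains $(f,x)$. By linearity, it suffices to prove $C^f(g)\le|S|\,C^f(h)$ on its extreme rays. There are $|S_0|+1$ constraints besides nonnegativity, so an extreme ray has at most $|S_0|+2$ positive coordinates. Fix one, and let $d$ be the common value of $g$ and $h$.

If $h$ uses a single path $Q$, then $g_a\ge d$ on $Q\cap S_0$. Every path used by $g$ therefore contains $Q\cap S_0$ and is no longer than $Q$. Thus $C^f(g)\le C^f(h)$.

Otherwise $g$ uses at most $|S_0|$ paths, and it suffices to show that each such path $P$ satisfies
$$g_P\,\ell_P(f)\le C^f(h).\tag{5.1}$$
Let $\Gamma$ be an inclusionwise minimal set of arcs that meets all $s$–$t$ paths, and put $\Gamma_0=\Gamma\cap(S_0\setminus P)$.

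Suppose that a path contains two arcs $a,b\in\Gamma_0$, in this order. By minimality, there are paths from $s$ to $\operatorname{tail}(b)$ and from $\operatorname{head}(a)$ to $t$ that avoid $\Gamma$. They are node-disjoint because $\Gamma$ is a cut. Then $a,b$ is a Braess pair in $S$ that is bypassed by $P$, contrary to our assumption.

Hence every path contains at most one arc of $\Gamma_0$, and $P$ contains none. It follows that
$$\sum_{a\in\Gamma\setminus\Gamma_0}h_a\ \ge\ d-\sum_{a\in\Gamma_0}h_a\ \ge\ d-\sum_{a\in\Gamma_0}g_a\ \ge\ g_P .$$
By the max-flow min-cut theorem, there is a flow of value $g_P$ that avoids $S_0\setminus P$ and is at most $h_a$ on every arc $a$. Each of its paths has length at least $\ell_P(f)$, which proves (5.1). □

The factor $|S|$ cannot be improved. For $|S|\ge2$, it is attained by the instance of §3.4 with constant $\ell$ on a doubled path with one additional $s$–$t$ arc. For flow-dependent latencies, we use the estimate known from approximate equilibria (Christodoulou et al. 2011).

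**Corollary 5.2.** *Suppose that $|S|\ge2$ and that $S$ contains no bypassed Braess pair. For polynomials of degree at most $n$ with nonnegative coefficients, every equilibrium costs at most $|S|^{n+1}$ times the optimum.*

*Proof.* With $\sigma=|S|$, every arc satisfies
$$\sigma\,\ell_a(f_a)x_a\le\frac n{n+1}f_a\ell_a(f_a)+\frac{\sigma^{n+1}}{n+1}x_a\ell_a(x_a).$$
For $x_a>f_a$, this follows from $\sigma^n\ge n+1$. For $x_a=rf_a$ with $r\le1$, it follows from $(n+1)\sigma r\le n+(\sigma r)^{n+1}$ and $\ell_a(x_a)\ge r^n\ell_a(f_a)$. Sum over all arcs and apply Theorem 5.1. □

This bound is tight for $|S|=2$. Take a path $s,u,v,t$ with unit capacities on $S=\{(s,u),(v,t)\}$, and add the arcs
$$(s,w),\quad(u,w),\quad(w,w'),\quad(w',v),\quad(w',t).$$
The two arcs of $S$ do not form a Braess pair, since both required paths would contain $w$. Let $(w,w')$ have latency $x^n$, let all other latencies vanish, and let the demand be $2$. One unit on each of $s,u,w,w',t$ and $s,w,w',v,t$ is an equilibrium of cost $2^{n+1}$. One unit on each of $s,u,v,t$ and $s,w,w',t$ costs $1$.

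It remains to identify the sets $S$ that produce only BMW equilibria. Two arcs $a,b$ *cross* if each of the four subsets of $\{a,b\}$ equals $P\cap\{a,b\}$ for some $s$–$t$ path $P$. The absence of crossings is the classical compatibility condition for splits (Buneman 1971).

**Theorem 5.3.** *All equilibria of all instances with finite capacities only on $S$ are BMW equilibria if and only if no two arcs of $S$ in the same block cross.*

*Proof.* Assume that the condition holds. An equilibrium restricts to an equilibrium of each block, and (2.1) can be summed over the blocks. We may thus assume that $D$ is a single block.

Let $f$ be an equilibrium and let $x$ be feasible. Among the nonnegative matrices $(\mu_{PQ})$ with row sums $f_P$ and column sums $x_Q$, choose one that minimizes
$$\sum_{P,Q}\mu_{PQ}\,|(P\triangle Q)\cap S|.$$
Suppose that $\mu_{PQ},\mu_{P'Q'}>0$ and that some $a\in S$ lies in both $Q\setminus P$ and $P'\setminus Q'$. Shift a small weight from these two pairs to $(P,Q')$ and $(P',Q)$. The contribution of $a$ to the objective strictly decreases.

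Any other $b\in S$ does not cross $a$. So either $Q$ and $P'$, which contain $a$, agree on $b$, or $P$ and $Q'$, which avoid $a$, agree on $b$. By the triangle inequality, the contribution of $b$ does not increase. This contradicts the choice of $\mu$.

Consequently, if $\mu_{PQ}>0$ and $a\in(Q\setminus P)\cap S$, then $x_a>f_a$, so $a$ is not saturated. Thus $Q$ is available to $P$. Summing $\ell_P(f)\le\ell_Q(f)$ with weights $\mu_{PQ}$ gives (2.1).

Conversely, let $a,b\in S$ cross and lie in the same block, with $a$ preceding $b$. We claim that $D-a-b$ has two node-disjoint paths from $\{s,\operatorname{head}(a)\}$ to $\{\operatorname{tail}(b),t\}$. Otherwise, by Menger's theorem, a single node meets all paths between these sets in $D-a-b$. This node lies on a path from $\operatorname{head}(a)$ to $\operatorname{tail}(b)$, and on every $s$–$t$ path of $D$. It would separate $a$ and $b$ into different blocks.

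If the two paths lead from $s$ to $\operatorname{tail}(b)$ and from $\operatorname{head}(a)$ to $t$, then $a,b$ is a Braess pair. It is bypassed because the arcs cross, and Lemma 2.3 gives an equilibrium that violates (2.1).

Otherwise, an $s$–$t$ path $W$ is disjoint from a possibly trivial path $M$ from $\operatorname{head}(a)$ to $\operatorname{tail}(b)$. Extend $aMb$ to an $s$–$t$ path $P$. Give weight $\omega_e=0$ to the arcs of $W\cup P$ and weight $1$ to all others. Since $M$ is disjoint from $W$, a path of weight zero contains both of $a,b$ or neither.

Let $\pi$ number the nodes by distinct integers in topological order, and define the nonnegative constant latencies
$$\ell_e=\omega_e+|A|\,\big(\pi(\operatorname{head}(e))-\pi(\operatorname{tail}(e))-\chi^{\{a,b\}}_e\big).$$
Up to a common additive constant, a path $Q$ has latency $\omega(Q)-|A|\,|Q\cap\{a,b\}|$.

Let $c_a=c_b=1$, leave the other arcs uncapacitated, and let the demand be $2$. Route one unit on a shortest path that contains $a$ but not $b$, and one unit on a shortest path that contains $b$ but not $a$. Since path weights are at most $|A|$, no user gains by avoiding both arcs, so this is an equilibrium. It costs at least $2$ more than routing one unit on each of $W$ and $P$. It therefore violates (2.1). □

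For example, suppose that no route uses two arcs of $S$, as with bridges over a river that is crossed once. Then every equilibrium satisfies the uncapacitated bound $\alpha(\mathcal L)$, whatever the rest of the acyclic network looks like.

## 6. Discontinuous latencies and atomic players.

For nondecreasing lower semicontinuous latencies, a user who joins an arc experiences the right limit $\ell_a(f_a^+)$. The equilibrium condition of Bernstein and Smith (1994) then becomes
$$\sum_{a\in P\setminus Q}\ell_a(f_a)\le\sum_{a\in Q\setminus P}\ell_a(f_a^+)\quad\text{whenever $f_P>0$ and $Q$ is available to $P$.}\tag{6.1}$$

Theorem 3.2 holds in this setting with the same formula (1.1). Indeed, (3.3), and hence (3.1), remain valid with $\ell_a(f_a^+)$ in place of $\ell_a(f_a)$ on the arcs that are joined. So does (3.4), because $\ell_a(x_a)\ge\ell_a(f_a^+)$ for $x_a>f_a$. The flows used for the lower bounds satisfy (6.1) as well.

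The upper bound also covers unweighted atomic players with integral or infinite capacities. A pure Nash equilibrium satisfies (6.1) with $\ell_a(f_a+1)$ on the right. For an integral flow $x$, the inequality $x_a>f_a$ implies $\ell_a(x_a)\ge\ell_a(f_a+1)$. In a tame network, every pure Nash equilibrium therefore costs at most $\alpha_\kappa(\mathcal L)$ times the best integral flow. This extends the bound of Fotakis (2010) from extension-parallel networks to all networks of index one, with or without capacities.

## 7. Conclusion.

Capacities make the price of anarchy depend on the topology. When any arc may be capacitated and the latency class contains the constants, one index describes this dependence completely. The same index gives the exact bicriteria factor and decides whether equilibria other than BMW equilibria can occur.

For prescribed bottlenecks, our characterizations cover acyclic networks with one OD pair, and we have not determined the exact ratio for each pair $(D,S)$. The example after Corollary 5.2 shows that formula (1.1) does not carry over: its ratio is $2$ for constant latencies, but $4$ rather than $16/7$ for affine ones. We also leave open whether $|S|^{n+1}$ is tight for $|S|\ge3$ and $n\ge1$, and how the conditions of §5 extend to several OD pairs.
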